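\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\delta}
\newcommand{\Lev}{\mathcal{L}(x_0)}

\title{Sharp convergence conditions and worst-case complexity\\ for a nonmonotone adaptive trust region algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonmonotone adaptive trust region algorithm of Kamandi and Amini was stated to converge on every continuously differentiable function that is bounded below, provided that the model Hessians are bounded. We show that this fails for every positive memory, and we replace it by a sharp theorem in which both the model Hessians and the curvature of the objective may be unbounded. Suppose that the former grow like $k^\beta$ and the latter like $\|x\|^p$, and put
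$r=\max\{\beta,\ p(1+\sigma\beta)/(1+\sigma p)\}$,
where $\sigma=2^{-N_*}$ and $N_*$ is the number of ascent steps that fit into the memory. Global convergence is guaranteed if and only if $r\le1$. The worst-case number of iterations needed to reach gradient norm $\eps$ is $\Theta(\eps^{-2/(1-r)})$ for $r<1$ and $\exp(\Theta(\eps^{-2}))$ for $r=1$. The upper bounds also hold for the classical radius update.
\end{abstract}

\section{Introduction}\label{sec1}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is continuously differentiable and bounded below. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. At an iterate $x_k$, a trust region method obtains a trial step from the subproblem
\begin{equation}\label{sub}
\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\delta,
\end{equation}
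with $B_k$ symmetric. An approximate solution is enough. Throughout the paper, a \emph{trial step} is a feasible $d$ whose predicted reduction satisfies
\begin{equation}\label{cauchy}
P_k(d):=m_k(0)-m_k(d)\ \ge\ \kappa\|g_k\|\min\Big\{\delta,\frac{\|g_k\|}{\|B_k\|}\Big\}
\end{equation}
for a fixed $\kappa\in(0,\frac12]$. The Cauchy point, which is the best feasible step along $-g_k$, satisfies \eqref{cauchy} with $\kappa=\frac12$ \cite[Lemma 4.3]{NW}.

Zhang et al.\ \cite{ZZL} and Shi and Guo \cite{SG} proposed computing the radius from the current model, and Kamandi et al.\ \cite{KAA} added information from the previous step. Grippo et al.\ \cite{GLL} proposed comparing a trial value with the largest of several recent values, and Deng et al.\ \cite{DXZ} brought this idea to trust regions. The NATR algorithm of Kamandi and Amini \cite{KA} combines the two techniques. Their main theorem states that $\liminf\|g_k\|=0$ whenever $f$ is continuously differentiable and bounded below and $\{B_k\}$ is bounded.

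This theorem gives no rate, and it assumes a bound on $B_k$ that quasi-Newton updates are not known to satisfy in general. Its proof also has a gap: the number of radius reductions in iteration $k$ is treated as a constant when $k\to\infty$. That number can be unbounded if the iterates move into regions of increasing curvature. We will see that the statement itself is false.

Unbounded model Hessians are well understood for monotone methods on uniformly smooth objectives. Powell \cite{Pow} allowed linear growth of $\|B_k\|$. Toint \cite{Toi} proved convergence under the condition
\begin{equation}\label{PT}
\sum_{k\ge0}\frac1{\max\{1,\|B_0\|,\dots,\|B_k\|\}}=\infty,
\end{equation}
which was carried over to general radius rules in \cite{GYY,RB}. For a Lipschitz gradient and $\|B_k\|=O(k^\beta)$, Leconte and Orban \cite{LO} and Diouane et al.\ \cite{DHO} obtained the sharp bound $O(\eps^{-2/(1-\beta)})$ for $\beta<1$, and the latter obtained an exponential bound for $\beta=1$. Diouane et al.\ \cite{DHKO} recently treated $(\alpha,L_0,L_1)$-smooth objectives, whose curvature is still bounded on each level set. Curvature that grows with the distance from $x_0$ was considered by Zhang and Hong \cite{ZH}, who designed first-order methods for that setting.

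For nonmonotone line searches, complexity bounds under a Lipschitz gradient are given in \cite{CST,GS}. Ding et al.\ \cite{DTV} treat max-type direct search and name trust regions as a direction for future work. Analyses of the max rule under local smoothness, such as \cite{KM}, concern accumulation points, so they do not apply when the iterates leave every bounded set.

In this paper we determine how the model Hessians, the curvature of $f$ and the memory interact. Let $\|B_k\|=O(k^\beta)$, and let the curvature on the level set be $O(\|x\|^p)$, in a sense that requires only $f\in C^1$. The behaviour of NATR is governed by
\begin{equation}\label{rdef}
r=\max\Big\{\beta,\ \frac{p(1+\sigma\beta)}{1+\sigma p}\Big\},
\end{equation}
where $\sigma\in(0,1]$ depends only on the memory; see \eqref{sigma}. We prove the following.
\begin{itemize}
\item Convergence is guaranteed if and only if $r\le1$, that is, $\beta\le1$ and $p(1-\sigma+\sigma\beta)\le1$. If $\|\nabla^2f(x)\|=O(\|x\|^p)$, the worst-case complexity is $\Theta(\eps^{-2/(1-r)})$ for $r<1$ and $\exp(\Theta(\eps^{-2}))$ for $r=1$ (Theorems \ref{main} and \ref{lower}).
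\item Condition \eqref{PT} is sufficient for every memory when $p\le1$, and for no memory when $p>1$ (Theorems \ref{general} and \ref{lower}).
\item The statement of \cite{KA} holds exactly when the memory is zero (Theorem \ref{general} and Proposition \ref{counter}). One additional acceptance test makes it true for every memory (Corollary \ref{repair}).
\end{itemize}
For $p=0$ and zero memory we recover the orders in \cite{LO,DHO}. To our knowledge, the complexity bounds are new for $p>0$ even in the monotone case, and for $\beta>0$ with positive memory even under a Lipschitz gradient.

Section \ref{sec2} recalls the algorithm. Section \ref{sec3} proves the convergence results, Section \ref{sec4} constructs matching examples, and Section \ref{sec5} concludes.

\section{The algorithm}\label{sec2}
The parameters of NATR are numbers $\db,\nu>0$ and $\mu,\tau\in(0,1)$, integers $N,N',\bar I\ge0$, and nonincreasing functions $\gamma:(0,\db]\to[1,\infty)$ and $c:(0,\db]\to[\alpha_0,\alpha_1]\subset(0,1)$. The memory $N$ is called $\bar N$ in \cite{KA}. The matrix $B_0$ is positive definite. We denote the accepted step of iteration $k$ by $d_k$ and its radius by $\delta_k$, and we put $P_k=P_k(d_k)$.

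Let $q_k=d_{k-1}$ if $k\ge1$ and $-g_k^Td_{k-1}>\tau\|g_k\|\|d_{k-1}\|$, and let $q_k=-g_k$ otherwise. The first radius of iteration $k$ is
\begin{equation}\label{radius}
\delta_{k,0}=\min\Big\{\db,\ \max\Big\{\frac{-g_k^Tq_k}{q_k^TB_kq_k}\|q_k\|,\ \gamma(\delta_{k-1})\delta_{k-1}\Big\}\Big\}.
\end{equation}
The first entry of the maximum is omitted if $q_k^TB_kq_k\le0$, and the second if $k=0$.

The reference value uses two counters with $M_0=I_0=0$. For $k\ge1$,
\[
M_k=\begin{cases}0&\text{if }\max\limits_{0\le j\le\min\{k,N'\}}f_{k-j}-f_k>\nu|f_k|,\\ M_{k-1}+1&\text{otherwise,}\end{cases}
\qquad
I_k=\begin{cases}0&\text{if }f_k<f_{k-1},\\ I_{k-1}+1&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{Ck}
C_k=\max_{0\le j\le\min\{M_k,N\}}f_{k-j}\quad\text{if }I_k\le\bar I,\qquad C_k=f_k\quad\text{otherwise.}
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm NATR} \cite{KA}. For $k=0,1,\dots$, as long as $g_k\ne0$:
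\begin{enumerate}
\item Compute $\delta_{k,0}$ and $C_k$ from \eqref{radius} and \eqref{Ck}, and set $i=0$.
\item Compute a trial step $d_{k,i}$ for the radius $\delta_{k,i}$.
\item If $C_k-f(x_k+d_{k,i})<\mu P_k(d_{k,i})$, set $\delta_{k,i+1}=c(\delta_{k,i})\|d_{k,i}\|$, increase $i$ by one and return to 2.
\item Set $d_k=d_{k,i}$, $\delta_k=\delta_{k,i}$ and $x_{k+1}=x_k+d_k$, and choose a symmetric $B_{k+1}$.
\end{enumerate}
\hrule\medskip

With $\delta_{-1}=\db$, the radii satisfy
\begin{equation}\label{rules}
\min\Big\{\tau\frac{\|g_k\|}{\|B_k\|},\delta_{k-1}\Big\}\le\delta_{k,0}\le\db,
\qquad
\alpha_0\|d_{k,i}\|\le\delta_{k,i+1}\le\alpha_1\delta_{k,i}.
\end{equation}
The memory enters the exponents through
\begin{equation}\label{sigma}
N_*=N-\Big\lfloor\frac N{\bar I+2}\Big\rfloor,\qquad\sigma=2^{-N_*}.
\end{equation}
Note that $\sigma=1$ exactly when $N=0$.

\section{Convergence properties}\label{sec3}
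Let $\Lev=\{x:f(x)\le f_0\}$. For $\eta>0$ and $R\ge0$, let $L_\eta(R)$ be the smallest $L\ge1$ such that
\begin{equation}\label{modulus}
\|\nabla f(y)-\nabla f(x)\|\le\eta+L\|y-x\|
\end{equation}
whenever $\|x-x_0\|\le R$, $\|y-x\|\le\db$ and the segment $[x,y]$ lies in $\Lev$. This number is nondecreasing in $R$. It is finite for every $f\in C^1$, because $\nabla f$ is bounded and uniformly continuous on compact sets. For $\beta,p\ge0$ we consider the following assumptions.
\begin{description}
\item[(H1)] $f\in C^1(\R^n)$ and $\Delta:=f_0-\inf f<\infty$.
\item[(H2$_\beta$)] There is $M$ such that $\|B_k\|\le M(k+1)^\beta$ for all $k$.
\item[(H3$_p$)] For each $\eta>0$ there is $\ell_\eta$ such that $L_\eta(R)\le\ell_\eta R^p$ for all $R\ge1$.
\end{description}
The hypotheses of \cite{KA} are (H1) and (H2$_0$). Assumption (H3$_0$) holds if $\Lev$ is bounded or $\nabla f$ is uniformly continuous on it. If $f\in C^2$ and $\|\nabla^2f(x)\|=O((1+\|x\|)^p)$ on $\Lev$, then (H3$_p$) holds with $\ell_\eta$ independent of $\eta$. Thus a Lipschitz Hessian gives $p=1$, and a polynomial of degree $m\ge2$ gives $p=m-2$.

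We write $X\lesssim Y$ if $X\le\mathrm{const}\cdot Y$ with a constant that depends only on $\kappa$, $p$, $\beta$ and the parameters of the algorithm. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. We also put
\[
\theta=\tfrac12\kappa(1-\mu),\qquad\hat\delta=\max\{1,\db\},\qquad F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}.
\]
Iteration $k$ is called an \emph{ascent} if $f_{k+1}\ge f_k$. The first lemma collects what we need from the acceptance rule.

\begin{lemma}\label{lem1}
We have $f_k\le C_k\le F_k$, $f_{k+1}\le F_k-\mu P_k$ and $F_{k+1}\le F_k\le f_0$. Any $N$ or fewer consecutive iterations contain at most $N_*$ ascents.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{Ck} and $M_k\le k$, and the second from Step 3. Hence $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. After $\bar I+1$ consecutive ascents we have $I_k>\bar I$, so $C_k=f_k$ and iteration $k$ is not an ascent. Therefore $m$ consecutive iterations contain at most $m-\lfloor m/(\bar I+2)\rfloor$ ascents, and this number is nondecreasing in $m$.
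\end{proof}

The next lemma controls the change of $f$ along a trial step, using smoothness only inside $\Lev$.

\begin{lemma}\label{lem2}
Suppose that (H1) holds, $\|g_k\|\ge\eps>0$ and $\Lambda\ge\max\{\|B_k\|,L_{\theta\eps}(\|x_k-x_0\|)\}$. Let $d$ be a trial step at $x_k$.
\begin{enumerate}
\item[(i)] If $d$ is accepted and $P_k(d)\ge\kappa\eps\|d\|$, then $f_{k+1}-f_k\le\Lambda\|d\|^2$.
\item[(ii)] If $\|d\|\le\theta\eps/\Lambda$, then $f(x_k+d)\le f_k-\mu P_k(d)$, so $d$ is accepted.
\end{enumerate}
In particular, the inner loop of NATR is finite.
\end{lemma}
\begin{proof}
By Lemma \ref{lem1}, $x_k\in\Lev$. Let $t$ be the largest number in $[0,1]$ with $[x_k,x_k+td]\subset\Lev$. Then $t=1$ or $f(x_k+td)=f_0$. Integrating \eqref{modulus} and using $g_k^Td\le-P_k(d)+\frac12\Lambda\|d\|^2$, we get
\begin{equation}\label{segment}
f(x_k+td)-f_k\le t\big(-P_k(d)+\theta\eps\|d\|+\Lambda\|d\|^2\big).
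\end{equation}
In (i) we have $f_{k+1}\le f_0$, so $f_{k+1}\le f(x_k+td)$ in both cases. The claim follows from \eqref{segment} and $\theta\le\kappa$.

In (ii) we have $\|d\|\le\min\{\delta,\|g_k\|/\|B_k\|\}$, so \eqref{cauchy} gives $P_k(d)\ge\kappa\eps\|d\|$. The bracket in \eqref{segment} is therefore at most $-P_k(d)+2\theta\eps\|d\|\le-\mu P_k(d)<0$. It is also an upper bound for $g_k^Td$, so $t>0$. Then \eqref{segment} gives $f(x_k+td)<f_0$, whence $t=1$, and (ii) follows. The last assertion holds because $\delta_{k,i}\le\alpha_1^i\db$.
\end{proof}

In the next three lemmas we assume (H1) and fix $\eps\in(0,1]$ and $K$ such that $\|g_k\|\ge\eps$ for all $k<K$. We also fix nondecreasing sequences $\{b_k\}$ and $\{\Lambda_k\}$ with
\begin{equation}\label{majorants}
\max\{1,\|B_k\|\}\le b_k\le\Lambda_k,\qquad L_{\theta\eps}(\|x_k-x_0\|)\le\Lambda_k .
\end{equation}
The first of them is a radius estimate of the type used by Powell \cite{Pow}.

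\begin{lemma}\label{lem3}
For $k<K$ we have $P_k\gtrsim\eps^2/\Lambda_k$.
\end{lemma}
\begin{proof}
Let $\theta_1=\min\{\alpha_0\theta,\tau,\delta_{-1}\}$. We show by induction that $\delta_k\ge\theta_1\eps/\Lambda_k$. If the first trial step is accepted, then $\delta_k\ge\min\{\tau\eps/\Lambda_k,\delta_{k-1}\}$ by \eqref{rules}. The claim then follows from $\delta_{-1}\ge\theta_1$ when $k=0$, and from $\Lambda_{k-1}\le\Lambda_k$ when $k\ge1$. Otherwise, the last rejected step is longer than $\theta\eps/\Lambda_k$ by Lemma \ref{lem2}(ii), so $\delta_k\ge\alpha_0\theta\eps/\Lambda_k$. Now \eqref{cauchy} gives $P_k\ge\kappa\theta_1\eps^2/\Lambda_k$.
\end{proof}

Following \cite{GLL}, we divide the run at indices where the maximum $F_k$ is attained.

\begin{lemma}\label{lem4}
There are indices $0=i_0<\dots<i_s$ with $K-N\le i_s\le K$ and $i_j-i_{j-1}\le N+1$ such that
\[
\sum_{j=1}^s\big(F_{i_{j-1}}-f_{i_j}\big)\le2\Delta .
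\]
\end{lemma}
\begin{proof}
For each $k$ choose $l(k)\in[\max\{0,k-N\},k]$ with $f_{l(k)}=F_k$. Start at $l(K)$ and apply the map $i\mapsto l(i-1)$ until $0$ is reached. Number the visited indices in increasing order, and put $i_{s+1}=K$. The bounds on the indices are immediate. Moreover, $f_{i_j}=F_{i_{j+1}-1}\ge F_{i_{j+1}}$ for $j<s$, and $f_{i_s}=F_{i_{s+1}}$. So the sum is at most $\sum_{j=1}^s(F_{i_{j-1}}-F_{i_{j+1}})\le2\Delta$.
\end{proof}

We call the pairs $(i_{j-1},i_j)$ \emph{blocks}. The main estimate bounds the distance travelled in a block in terms of the decrease over that block. A long step leaves $f$ well below the reference value. Later ascents may close this gap, but each of them can at best take the square root of a suitably normalized gap. This produces the exponent $\sigma$.

\begin{lemma}\label{lem5}
Let $(u,v)$ be a block, and put $D=F_u-f_v$ and $W=1+\Lambda_vD/(\mu\kappa\eps)^2$. Then
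\begin{equation}\label{key}
1\le W\lesssim\frac{\Lambda_vD}{\eps^2},\qquad
\|d_k\|\le\hat\delta\,W\Big(\frac{b_v}{\Lambda_v}\Big)^{\sigma}\quad(u\le k<v).
\end{equation}
\end{lemma}
\begin{proof}
Write $b=b_v$, $\Lambda=\Lambda_v$ and $w_k=\Lambda(F_u-f_k)/(\mu\kappa\eps)^2$, so that $W=1+w_v$. By Lemma \ref{lem1},
\begin{equation}\label{Pw}
0<\mu P_k\le F_u-f_{k+1}=(\mu\kappa\eps)^2w_{k+1}/\Lambda\qquad(u\le k<v).
\end{equation}
Taking $k=v-1$ and using Lemma \ref{lem3} gives $w_v\gtrsim1$. This proves the first part of \eqref{key}.

If $W(b/\Lambda)^\sigma>1$, the second part follows from $\|d_k\|\le\db$. So assume that $W^{1/\sigma}\le\Lambda/b$. For $u<k\le v$, let $j(k)$ be the number of ascents among iterations $k,\dots,v-1$. By Lemma \ref{lem1}, $2^{j(k)}\le1/\sigma$. We prove by backward induction that
\begin{equation}\label{squaring}
1+w_k\le W^{2^{j(k)}}\qquad(u<k\le v).
\end{equation}
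This is an equality for $k=v$. Suppose that it holds for $k+1$, where $u\le k<v$. Then $w_{k+1}<\Lambda/b$, so \eqref{Pw} gives $P_k<\kappa\eps^2/b$. On the other hand, $P_k\ge\kappa\eps\min\{\delta_k,\eps/b\}$ by \eqref{cauchy}. Hence $P_k\ge\kappa\eps\|d_k\|$, and \eqref{Pw} yields
\begin{equation}\label{dk}
\|d_k\|\le\mu\kappa\eps\,w_{k+1}/\Lambda .
\end{equation}
If iteration $k$ is not an ascent, then $w_k\le w_{k+1}$. If it is an ascent, Lemma \ref{lem2}(i) and \eqref{dk} give $w_k\le w_{k+1}+w_{k+1}^2$, so that $1+w_k\le(1+w_{k+1})^2$. This proves \eqref{squaring}, and with it \eqref{dk} for all $u\le k<v$. Since $\mu\kappa\eps\le1\le b$ and $W^{1/\sigma}b/\Lambda\le1$, we conclude that
\[
\|d_k\|\le W^{1/\sigma}\frac b\Lambda\le\Big(W^{1/\sigma}\frac b\Lambda\Big)^\sigma=W\Big(\frac b\Lambda\Big)^\sigma.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
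Suppose that (H1), (H2$_\beta$) and (H3$_p$) hold, and let $r$ be given by \eqref{rdef}. If $\eps\in(0,1]$, $K\ge N$ and $\|g_k\|\ge\eps$ for all $k<K$, then
\begin{equation}\label{bound}
\int_1^{K-N+1}\frac{dt}{t^{r}}\ \lesssim\ \frac{(M+\ell_{\theta\eps})\,\Delta}{\eps^2}.
\end{equation}
Consequently, if $r\le1$, then NATR either stops at a stationary point or satisfies
\[
\liminf_{k\to\infty}\|g_k\|=0 .
\]
If in addition $\ell_\eta$ is independent of $\eta$, then $\|g_k\|<\eps$ is reached within $O(\eps^{-2/(1-r)})$ iterations when $r<1$, and within $\exp(O(\eps^{-2}))$ iterations when $r=1$.
\end{theorem}
\begin{proof}
If $p<\beta$, replacing $p$ by $\beta$ preserves the hypotheses and the value of $r$. So let $p\ge\beta$, and put $a=(1+\sigma p)/(1+\sigma\beta)\ge1$. Then
\begin{equation}\label{identities}
p=ar,\qquad 1-\frac1a=\frac{\sigma(p-\beta)}{1+\sigma p}=\sigma(r-\beta).
\end{equation}
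We combine the iteration count and the distance travelled in one quantity:
\[
R_k=1+\sum_{j<k}\|d_j\|,\qquad z_k=k+R_k^a .
\]
Let $A=M+\ell_{\theta\eps}\ge1$. Since $z_k\ge k+1$ and $z_k^r\ge R_k^p$, the sequences $b_k=Az_k^\beta$ and $\Lambda_k=Az_k^r$ satisfy \eqref{majorants}.

Let $(u,v)$ be a block. By Lemma \ref{lem5} and \eqref{identities},
\[
R_v^a-R_u^a\le aR_v^{a-1}(R_v-R_u)\le a\,z_v^{1-1/a}\,(N+1)\hat\delta\,W\,z_v^{-\sigma(r-\beta)}=a(N+1)\hat\delta\,W .
\]
Also $v-u\le(N+1)W$. Hence $z_v-z_u\lesssim W\lesssim Az_v^rD/\eps^2$. From $v\le u+N+1$ and $R_v\le(1+(N+1)\db)R_u$ we get $z_v\lesssim z_u$. Therefore
\[
\int_{z_u}^{z_v}\frac{dt}{t^r}\le\frac{z_v-z_u}{z_u^r}\lesssim\frac{A\,(F_u-f_v)}{\eps^2}.
\]
We sum over the blocks and use Lemma \ref{lem4}, $z_0=1$ and $z_{i_s}\ge K-N+1$. This gives \eqref{bound}, and the iteration bounds follow by evaluating the integral.

If the run is infinite and $\liminf\|g_k\|>0$, then $\inf_k\|g_k\|>0$. So \eqref{bound} holds for one $\eps$ and all $K$, which is impossible when $r\le1$.
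\end{proof}

The same lemmas handle growth that is not given by a power.

\begin{theorem}\label{general}
Suppose that (H1) and one of the following conditions hold:
\begin{enumerate}
\item[(a)] $\{B_k\}$ is bounded and $\int_1^\infty L_\eta(R)^{\sigma-1}\,dR=\infty$ for every $\eta>0$;
\item[(b)] $\{B_k\}$ satisfies \eqref{PT}, and either (H3$_1$) holds or $\{x_k\}$ is bounded.
\end{enumerate}
Then NATR either stops at a stationary point or satisfies $\liminf\|g_k\|=0$. The integral condition in (a) always holds when $N=0$.
\end{theorem}
\begin{proof}
Suppose that $\|g_k\|\ge\eps$ for all $k$ and some $\eps\in(0,1]$, and write $L=L_{\theta\eps}$. Below, $A_1,A_2,A_3$ are positive constants independent of $K$.

(a) Let $b_k=b=\max\{1,\sup_j\|B_j\|\}$ and $\Lambda_k=bL(R_k)$, with $R_k$ as above. For each block, Lemma \ref{lem5} gives $R_v-R_u\le A_1L(R_v)^{1-\sigma}D$. Since $R_v\le R_u+(N+1)\db$, it follows that
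\[
\int_{R_u}^{R_v}L\big(R+(N+1)\db\big)^{\sigma-1}dR\le A_1D .
\]
Summing over the blocks and letting $K\to\infty$ shows that $\{R_k\}$ is bounded. Hence $\{\Lambda_k\}$ is bounded, and \eqref{key} bounds $D$ away from zero. As the number of blocks tends to infinity with $K$, this contradicts Lemma \ref{lem4}.

(b) Let $b_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}$. Since $\|x_k-x_0\|\le k\db$, in both cases we may take $\Lambda_k=\max\{b_k,A_2(k+1)\}$. By Cauchy's condensation test, $\sum_j2^j/b_{2^j}=\infty$. Hence $\sum_j\min\{2^j/b_{2^j},1/(2A_2)\}=\infty$, and the same test gives $\sum_k1/\Lambda_k=\infty$. By \eqref{key}, the $j$th block has $D\ge A_3/\Lambda_{(N+1)j}$. These lower bounds have infinite sum because $\{\Lambda_k\}$ is monotone, again contradicting Lemma \ref{lem4}.
\end{proof}

The loss caused by the memory comes only from the squaring in \eqref{squaring}. It can be removed without further function evaluations.

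\begin{corollary}\label{repair}
Fix $\Gamma\ge0$, and let Step 3 also reject every trial step with $f(x_k+d)-f_k>\Gamma P_k(d)$. Then Theorems \ref{main} and \ref{general} hold with $\sigma=1$ for every $N$, with constants depending on $\Gamma$. In particular, (H1) and (H2$_0$) then imply global convergence.
\end{corollary}
\begin{proof}
The steps in Lemma \ref{lem2}(ii) pass the new test, so Lemmas \ref{lem1}--\ref{lem4} and the first part of \eqref{key} remain valid. In a block, the new test and \eqref{Pw} give $F_u-f_k\le(1+\Gamma/\mu)(F_u-f_{k+1})$. Thus $P_k\lesssim D$ for $u\le k<v$. By \eqref{cauchy},
\[
P_k\ge\kappa\eps\min\{\|d_k\|,\eps/b_v\}\ge\kappa\eps^2\|d_k\|/(\hat\delta b_v).
\]
Hence $\|d_k\|\lesssim b_vD/\eps^2\lesssim Wb_v/\Lambda_v$. Up to a constant, this is the second part of \eqref{key} with $\sigma=1$.
\end{proof}

\begin{remark}
The proofs use the radius rule only through \eqref{rules}, and the reference value only through Lemma \ref{lem1}. They therefore cover any $C_k\in[f_k,F_k]$, including the rule of \cite{GLL}, with $N_*$ replaced by $N$. They also cover the classical update that shrinks the radius by a fixed factor after a failure and keeps or enlarges it, up to $\db$, after a success. There $k$ counts successful iterations and $\delta_{-1}$ is the initial radius.
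\end{remark}

\section{Worst-case results}\label{sec4}
In this section the parameters of NATR are arbitrary but fixed. As is customary for lower bounds \cite{CGT}, we first prescribe a run and then interpolate an objective. Here we must also force the rejection of all unwanted trial steps.

Define $t_0=\db$ and $t_{i+1}=c(t_i)t_i$. These are the radii tried in an iteration that starts from $\db$ and whose trial steps lie on the boundary. In every example the values $f_k$ lie in a bounded interval. By adding a large constant to $f$, we may and do assume that the counter $M_k$ is never reset, so that $M_k=k$.

We first show that (H1) and (H2$_0$) alone do not imply convergence.

\begin{proposition}\label{counter}
Let $N\ge1$. There is a bounded $f\in C^\infty(\R)$ on which NATR, with exact solutions of \eqref{sub} and $B_k=f''(x_k)=1$, has $g_k=-\db$ for all $k$.
\end{proposition}
\begin{proof}
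Put $x_0=0$ and, for $j\ge0$,
\[
x_{2j+1}=x_{2j}+\db,\quad x_{2j+2}=x_{2j+1}+t_{j+1},\quad f_{2j+1}=f_{2j}-\db^2,\quad f_{2j+2}=f_{2j}-\db\,t_{j+1}.
\]
The values are bounded because $\sum t_j<\infty$. The points $x_{2j+1}+t_i$ with $0\le i\le j$ lie strictly between $x_{2j+2}$ and $x_{2j+3}$. Modify the constant function $f_0$ on small disjoint intervals around the $x_k$ that avoid these points. This gives a bounded smooth $f$ with $f(x_k)=f_k$, $f'(x_k)=-\db$ and $f''(x_k)=1$.

By \eqref{radius}, $\delta_{k,0}=\db$. The solution of \eqref{sub} for a radius $t\le\db$ is $d=t$, with $0<P_k(d)\le\db t$. At $x_{2j}$ the first trial step is therefore accepted. At $x_{2j+1}$ the steps $t_0,\dots,t_j$ give the value $f_0\ge C_{2j+1}$ and are rejected. Since $I_{2j+1}=0$ and $N\ge1$, we have $C_{2j+1}\ge f_{2j}$, so the step $t_{j+1}$ is accepted.
\end{proof}

Here $g_{k+1}=g_k$, so the same matrices result from the BFGS update with the usual rule of skipping it when $d_k^T(g_{k+1}-g_k)\le0$.

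The next theorem shows that the exponent $r$ is exact.

\begin{theorem}\label{lower}
Let $p,\beta\ge0$ and $0<\eps\le\min\{1,\db/10\}$. Let $K$ be a positive integer; if $r>1$, we also allow $K=\infty$. There are $f\in C^\infty(\R^3)$, a point $x_0$ with $\|x_0\|\le1$, positive definite matrices $B_k$ and $K$ iterations of NATR such that
\begin{equation}\label{lowerbounds}
\|\nabla^2f(x)\|\lesssim(1+\|x\|)^p\ \text{ on }\R^3,\qquad\|B_k\|\lesssim(k+1)^\beta,\qquad f_0-\inf f\lesssim\eps^2\sum_{k=1}^Kk^{-r},
\end{equation}
and $\|g_k\|\ge\eps$ for all $k<K$. Every trial step reduces the model at least as much as the Cauchy point. Moreover:
\begin{enumerate}
\item[(a)] If $p\le\beta$, or if $\gamma(\delta)=\db/\delta$, all trial steps can be taken to solve \eqref{sub} exactly.
\item[(b)] If $p(1-\sigma)>1$, then for every $\gamma$ there is a smooth $f$, bounded below and with the same Hessian bound, on which NATR with exact steps and a constant scalar matrix $B_k$ has constant nonzero $\|g_k\|$.
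\end{enumerate}
\end{theorem}
\begin{proof}
Write $x=(x^{(1)},x^{(2)},x^{(3)})$. Fix a smooth nondecreasing $S:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

If $p\le\beta$, then $r=\beta$ and a simple example of the known type \cite{LO,DHO} suffices. Let $X=\eps\sum_{k=1}^Kk^{-\beta}$, $x_0=0$, $B_k=(k+1)^\beta I$ and
\[
f(x)=-\eps\int_0^{x^{(1)}}\big[1-S((t-X)/\eps)\big]\,dt .
\]
For $k<K$ we have $g_k=-\eps e_1$. The step $-B_k^{-1}g_k$ is feasible by \eqref{radius}, and it is accepted because the actual reduction is twice the predicted one. The Hessian is bounded and $f\ge-\eps(X+\eps)$, as required.

From now on let $p>\beta$, and let $a>1$ be as in \eqref{identities}. Then $p=ar$ and $(a-1)/\sigma=p-a\beta$.

\medskip\noindent\emph{Step 1: function values and step lengths.}
The run consists of cycles $j=1,2,\dots$. Put
\[
E_j=\eps^2j^{-p},\qquad T_j=j^{a-1}.
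\]
A cycle $j\ge2$ has steps in positions $i=0,1,\dots,N+\lceil T_j\rceil$. Position $0$ is the \emph{long} step, and all other steps are \emph{short}. A position $1\le i\le N$ is a \emph{pause} if $\bar I+2$ divides $N+1-i$, and a \emph{climb} otherwise. Positions $i>N$ are \emph{waiting} steps. Cycle $1$ consists of a single waiting step.

Each cycle $j\ge2$ has $N_*$ climbs, at most $\bar I+1$ of them in a row. No two pauses are adjacent, and position $N$ is not a pause. For $0\le i\le N$, let $l_i$ be the number of climbs after position $i$. Define
\[
\pi(i)=E_j\,T_j^{\,2^{l_i}}\quad(0\le i\le N),\qquad\pi(i)=E_j\quad(i>N).
\]
These numbers are nonincreasing in $i$, and
\begin{equation}\label{pi0}
\pi(0)=E_jT_j^{1/\sigma}=\eps^2j^{-a\beta}\le\eps^2 .
\end{equation}
Let $V$ be the function value at the start of the cycle. The value after position $i$ is $V-\pi(i)$ for the long step or a climb, and $V-2\pi(i)$ for a pause. Each waiting step lowers the value by $E_j$.

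If iteration $k$ has position $i$, put $\pi_k=\pi(i)$. Its length $h_k$ is $\db$ for a long step. For a short step, $h_k$ is the largest of $t_0,t_1,\dots$ not exceeding $\pi_k/\eps$, so that $\alpha_0\pi_k\le\eps h_k\le\pi_k$. The short lengths in a cycle are thus nonincreasing and at most $\eps$.

We claim that every iteration $k$ of cycle $j$ satisfies
\begin{gather}
\eps j^{-p}\lesssim h_k,\qquad f_k-f_{k+1}\le\pi_k\lesssim\eps h_k,\qquad|f_{k+1}-f_k|\lesssim j^ph_k^2,\label{data1}\\
\pi_k\le C_k-f_{k+1}\le F_k-f_{k+1}\lesssim\eps h_k .\label{data2}
\end{gather}
The bounds $\eps j^{-p}\lesssim h_k$ and $\pi_k\lesssim\eps h_k$ follow from the definitions. Every step other than a climb lowers the value by exactly $\pi_k$. A climb in position $i$ raises it by a nonnegative amount of at most $2\pi(i-1)=2\pi_k^2/E_j\lesssim j^ph_k^2$. This proves \eqref{data1}.

The first inequality in \eqref{data2} needs proof only for a climb. There $I_k\le\bar I$ and $V=f_{k-i}$ with $i\le N$, so $C_k\ge V=f_{k+1}+\pi_k$. For the last inequality, note that the value after position $N$ is the largest of the $N+1$ values after positions $0,\dots,N$. So $F_k=f_k$ when the waiting begins, and $F_k-f_k\le NE_j$ from then up to and including the final point of the cycle. In positions $0,\dots,N$ we therefore have $F_k\le V+NE_{j-1}\le V+N2^p\pi_k$ and $f_{k+1}\ge V-2\pi_k$. In all cases $F_k-f_{k+1}\lesssim\pi_k$, which proves \eqref{data2}.

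Cycle $j$ has $\asymp j^{a-1}$ steps, so its iterations satisfy $k+1\asymp j^a$ and $E_j\asymp\eps^2(k+1)^{-r}$. Its net decrease is at most $3E_jT_j$, and its values after positions $0,\dots,N$ are at least $V-2\eps^2$. We keep all cycles if $K=\infty$. Otherwise we stop after the cycle containing iteration $K-1$, which leaves $\lesssim K$ steps. In both cases,
\begin{equation}\label{total}
f_0-\inf_kf_k\lesssim\eps^2\sum_{k=1}^Kk^{-r}.
\end{equation}

\medskip\noindent\emph{Step 2: the iterates.}
We define $x_k=(\xi_k,y_k,0)$ with $\xi_0=0$ and $x_{k+1}=x_k+h_ku_k$, where $\|u_k\|=1$. For a short step let $u_k=(1,(-1)^k,0)/\sqrt2$. We require each cycle to end at a point $x_m$ with $y_m=0$. This determines $y_k$ for each short step $k$ of that cycle. Since the short steps alternate in sign and do not increase in length,
\begin{equation}\label{nested}
y_{k+1},\dots,y_m=0\quad\text{all lie between $y_k$ and $y_{k+1}$.}
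\end{equation}
In particular, $|y_k|\le h_k/\sqrt2$. A long step starts at $y_k=0$. Its direction $u_k$ has second component $y_{k+1}/\db$, of modulus at most $0.08$, and we take its first component positive, hence at least $0.99$.

Thus $\xi_{k+1}-\xi_k\ge h_k/\sqrt2$ for every $k$. Since $T_j\le j^p$, each cycle has total length at most $\db+(N+2)\eps$. Consequently $1+\xi_k\asymp1+\|x_k\|\asymp j$ throughout cycle $j$.

Let $U_k$ be the ball around $x_k$ of radius $\rho_k=\frac14(1-\alpha_1)\min\{h_{k-1},h_k\}$, where an undefined length is omitted. These balls have disjoint projections on the first axis. Every iterate is an endpoint of a short step, and $h_k\le h_{k-1}$ if step $k\ge1$ is short. So, in cycle $j$,
\begin{equation}\label{rho}
\eps j^{-p}\lesssim\rho_k\le\eps/4,\qquad|y_k|\lesssim\rho_k .
\end{equation}

We call $x=x_k+tu_k$ an \emph{unwanted point} if step $k$ is short, $t\in\{t_0,t_1,\dots\}$ and $t>h_k$. Then $h_k\le\alpha_1t$, and \eqref{nested} gives
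\begin{equation}\label{far}
|x^{(2)}-y_i|\ge(t-h_k)/\sqrt2\ge(1-\alpha_1)t/\sqrt2\qquad(k<i\le m).
\end{equation}
An unwanted point lies in none of the balls $U_i$. For $i\le k$, this holds because $x^{(1)}>\xi_{k+1}$. For $k<i\le m$, it follows from \eqref{far} and $\rho_i\le\frac14(1-\alpha_1)t$. For $i>m$, the first coordinate on $U_i$ is at least $\xi_k+0.99\db-\eps/4>\xi_k+\db/\sqrt2\ge x^{(1)}$.

\medskip\noindent\emph{Step 3: the objective.}
On $[\xi_k,\xi_{k+1}]$ put
\[
\Phi(\xi)=f_k+(f_{k+1}-f_k)\,S\Big(\frac{\xi-\xi_k}{\xi_{k+1}-\xi_k}\Big),
\]
and extend $\Phi$ to $\R$ by constants. Then $\Phi$ is smooth and $\Phi'(\xi_k)=0$. By \eqref{data1}, $-\Phi'\lesssim\eps$ and $|\Phi''(\xi)|\lesssim(1+|\xi|)^p$. For a constant $A>0$, let
\[
G(x)=\Phi(x^{(1)})+A\,(1+\|x\|^2)^{p/2}\,(x^{(2)})^2 .
\]
Consider an unwanted point $x=x_k+tu_k$ in cycle $j$. The bound on $-\Phi'$ and \eqref{data2} give $F_k-\Phi(x^{(1)})\lesssim\eps t$. By \eqref{far} with $i=m$,
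\[
(1+\|x\|^2)^{p/2}(x^{(2)})^2\gtrsim j^pt^2\gtrsim\eps t .
\]
We can therefore fix $A\lesssim1$ such that $G(x)\ge F_k$ at every unwanted point. Note that $\|\nabla^2G(x)\|\lesssim(1+\|x\|)^p$.

Let $g_k$ be arbitrary vectors with $\|g_k\|\le2\eps$. Let $\chi:\R^3\to[0,1]$ be smooth, supported in the open unit ball and equal to $1$ near $0$. Define
\[
f(x)=G(x)+\sum_k\chi\Big(\frac{x-x_k}{\rho_k}\Big)\psi_k(x),\qquad\psi_k(x)=f_k+g_k^T(x-x_k)-G(x).
\]
The sum is locally finite, so $f$ is smooth. We have $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, and $f=G$ at the unwanted points.

By \eqref{rho}, $|\psi_k(x_k)|\lesssim j^p\rho_k^2$ and $\|\nabla\psi_k(x_k)\|\lesssim\eps+j^p|y_k|\lesssim j^p\rho_k$. Since $\|\nabla^2\psi_k\|\lesssim j^p$ on $U_k$, the bounds $|\psi_k|\lesssim j^p\rho_k^2$ and $\|\nabla\psi_k\|\lesssim j^p\rho_k$ hold on all of $U_k$. The Hessian of the $k$th term is thus $\lesssim j^p\asymp(1+\|x\|)^p$ there. This proves the first bound in \eqref{lowerbounds}.

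We have $G\ge\inf_kf_k$, and on $U_k$ the function $f$ is a convex combination of $G$ and $f_k+g_k^T(x-x_k)$. Hence $f\ge\inf_kf_k-\eps^2$, and \eqref{total} gives the third bound.

\medskip\noindent\emph{Step 4: gradients and matrices.}
Put $\omega=\tau\eps/(2\db)$. At the last point, if there is one, we take the gradient to be zero.

For a short step take $g_k=-\eps u_k$ and $B_k=\omega I$. Either choice of $q_k$ satisfies $-g_k^Tq_k\ge\tau\eps\|q_k\|$, so $\delta_{k,0}=\db$. The exact solution of \eqref{sub} for a radius $t\le\db$ is $tu_k$. The radii tried are therefore $t_0,t_1,\dots$. Those larger than $h_k$ lead to unwanted points, where $f\ge F_k\ge C_k$, and are rejected. The step $h_ku_k$ is accepted by \eqref{data2}, because its predicted reduction is at most $\eps h_k\le\pi_k$.

For a long step, fix $\zeta\in(0,1]$ with $(1+\zeta^2)^{-1/2}>\tau$. Let $v$ be a unit vector orthogonal to $u_{k-1}$ and $e_3$, and take
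\[
g_k=-\eps(u_{k-1}+\zeta e_3),\qquad B_k=\omega I+\lambda vv^T+\frac{2\eps^2}{\zeta^2\pi_k}\,e_3e_3^T ,
\]
with $\lambda\ge0$ to be chosen. Then $q_k=d_{k-1}$ and $u_{k-1}^TB_ku_{k-1}=\omega$, so $\delta_{k,0}=\db$. Since step $k-1$ is short, Step 2 gives $u_k^Tu_{k-1}\ge\frac12$ and $|u_k^Tv|\ge\frac12$. The predicted reduction
\[
P_k(\db u_k)=\eps\db\,u_k^Tu_{k-1}-\tfrac12\omega\db^2-\tfrac12\lambda\db^2(u_k^Tv)^2
\]
is at least $\eps\db/4\ge\pi_k$ for $\lambda=0$, and it is negative for $\lambda=8\eps/\db$. Choose $\lambda$ between these values so that it equals $\pi_k$. The Cauchy point reduces the model by at most $\|g_k\|^4/(2g_k^TB_kg_k)\le\pi_k$. So $\db u_k$ is a trial step of the required kind, and it is accepted by \eqref{data2}. By \eqref{pi0}, $\|B_k\|\lesssim j^{a\beta}\lesssim(k+1)^\beta$.

By induction on $k$, the prescribed sequence is a run of NATR with $\|g_k\|\ge\eps$ for $k<K$. This proves the main assertion.

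\medskip\noindent\emph{Step 5: exact steps.}
For (a), the choice $\gamma(\delta)=\db/\delta$ gives $\delta_{k,0}=\db$ for all $k\ge1$. We change only the long steps. Complete $u_k$ to an orthonormal basis $(u_k,v,e_3)$, and in this basis take
\[
g_k=-\begin{pmatrix}2\pi_k/\db\\ \eps\\0\end{pmatrix},\qquad
B_k=\begin{pmatrix}2\pi_k/\db^2&\eps/\db&0\\ \eps/\db&\eps^2/\pi_k&0\\0&0&1\end{pmatrix}.
\]
Then $\eps\le\|g_k\|\le2\eps$, the matrix $B_k$ is positive definite, and $\|B_k\|\lesssim j^{a\beta}$. Since $B_k(\db u_k)=-g_k$, the step $\db u_k$ solves \eqref{sub}. Its predicted reduction is $\pi_k$, so it is accepted.

For (b), take $\beta=0$, so that $r>1$, and take $K=\infty$. Put $\eps'=\eps^2/\db\le\eps$, and use $g_k=-\eps'u_k$ and $B_k=(\tau\eps'/\db)I$ for all $k$. Then $\delta_{k,0}=\db$, and the short steps are checked as in Step 4. For a long step, the exact solution $\db u_k$ has predicted reduction at most $\eps'\db=\pi_k$ by \eqref{pi0}, so it is accepted.
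\end{proof}

For $r>1$, Theorem \ref{lower} with $K=\infty$ gives a nonconvergent run satisfying (H1), (H2$_\beta$) and (H3$_p$). For $r<1$ take $K=\lceil\eps^{-2/(1-r)}\rceil$, and for $r=1$ take $K=\lceil\exp(\eps^{-2})\rceil$. Then $M$, $\ell_\eta$ and $\Delta$ are bounded independently of $\eps$ and $\eta$. So both the range of convergence and the iteration bounds in Theorem \ref{main} are sharp.

For bounded $B_k$, the exact condition is $p(1-2^{-N_*})\le1$. Every $p$ is allowed when $N=0$, with complexity $\Theta(\eps^{-2-2p})$. The range is $p\le2$ when $N=1$. For the values $N=10$ and $\bar I=6$ used in the experiments of \cite{KA}, it is $p\le512/511$.

\begin{remark}
For $N\ge1$, the lower limit in Theorem \ref{main} cannot be replaced by a limit, even for $f(x)=\frac12x^2+\mathrm{const}$ on $\R$. Let $a_j$ decrease strictly to a positive limit, with $a_0\le\db/2$ and $a_{j+1}\ge\mu a_j$. Put $x_{2j}=a_j$, $x_{2j+1}=a_{j+1}-a_j$ and $B_k=x_k/(x_k-x_{k+1})\in(0,1)$. Each step equals $-g_k/B_k$ and is feasible by \eqref{radius}. Each is accepted, because $f_{2j}-f_{2j+1}=(a_{j+1}/a_j)P_{2j}$ and $C_{2j+1}-f_{2j+2}\ge\frac12(a_j^2-a_{j+1}^2)\ge P_{2j+1}$. However, $g_{2j}=a_j$ does not tend to zero.
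\end{remark}

\section{Conclusion}\label{sec5}
A max-type reference value allows a trust region method to travel an unbounded distance for a finite total decrease while its gradients stay away from zero. For this reason, continuous differentiability and bounded model Hessians do not ensure the convergence of NATR. The exponent \eqref{rdef} gives the exact range of growth rates for which convergence holds, and the exact order of the worst-case complexity in that range. Limiting each increase of $f$ to a multiple of the predicted reduction restores the guarantees of the monotone method.

Our sharpness statements refer to trial steps satisfying \eqref{cauchy}, and they persist for exact steps in the cases listed in Theorem \ref{lower}. We have not determined the worst case when the subproblems are solved exactly, $\gamma$ is bounded and $p>\beta$, apart from the convergence threshold for bounded $B_k$.

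\end{document}
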